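\documentclass[12pt]{amsart}
\usepackage{amssymb,bm}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L^2(\O)}}
\def\R{\mathbb{R}}
\def\cT{\mathcal{T}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\bd{\bm{d}}
\def\bl{\bar\lambda}
\def\Etr{E_h^{\rm tr}}
\def\dist{\operatorname{dist}}

\title[Uniform Error Estimates for a Point Tracking Problem]
{Error Estimates Uniform in the Regularization Parameter for a Point Tracking
Elliptic Optimal Control Problem with Pointwise Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a point tracking optimal control problem for the Poisson equation with
constant control bounds, on convex polygons and polyhedra with quasi-uniform meshes.
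We derive finite element error estimates whose constants and mesh thresholds do not
depend on the regularization parameter $\beta\in(0,1]$.
For data in a bounded set, the error in the norm defined by the cost functional is
$O(h)$ for piecewise constant controls. For the variational discretization it is
$O(h|\ln h|^{-1/2})$ in two dimensions and $O(h^{1+\gamma})$ in three dimensions,
where $\gamma>0$ depends on the domain and the tracking points.
As bounds uniform in $\beta$ and the data, the first is sharp, the second is sharp
if there are at least two tracking points, and the exponent $\gamma$ in the third
cannot be chosen independently of the tracking points.
For data outside a closed null set, the variational discretization approximates the
tracked values, and the control in a weighted $L^1$ norm, with an error
$O(h^2|\ln h|^2)$ uniformly in $\beta$, in both dimensions.
\end{abstract}
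\maketitle

\section{Introduction}\label{sec:Introduction}
Consider a bounded convex polygon or polyhedron $\O$ in $\R^d$, $d\in\{2,3\}$,
distinct points $x_1,\ldots,x_J\in\O$ and real numbers $a<b$.
Given $\beta\in(0,1]$ and $\bd=(d_1,\ldots,d_J)\in\R^J$, we seek the pair
$(\bar y,\bar u)\in H^1_0(\O)\times\LT$ that minimizes
\begin{equation}\label{eq:OCP}
 \frac12\sum_{j=1}^J[y(x_j)-d_j]^2+\frac\beta2\|u\|_\LT^2
\end{equation}
subject to
\begin{equation}\label{eq:Constraints}
 -\Delta y=u\quad\text{and}\quad a\leq u\leq b\qquad\text{in $\O$}.
\end{equation}

\begin{remark}
Since $\O$ is convex, the state lies in $H^2(\O)\subset C(\bar\O)$
(cf. \cite{Grisvard}), and so the point values in \eqref{eq:OCP} make sense.
\end{remark}

We approximate the state by $P_1$ finite elements on a quasi-uniform mesh of size $h$.
The control is either piecewise constant or left undiscretized (the variational
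discretization of \cite{Hinze}). The error of the discrete solution
$(\bar y_h,\bar u_h)$ is measured by
\begin{equation*}
 \Etr=\Big(\sum_{j=1}^J[\bar y(x_j)-\bar y_h(x_j)]^2\Big)^{\frac12}
 \quad\text{and}\quad
 E_h=\Big((\Etr)^2+\beta\|\bar u-\bar u_h\|_\LT^2\Big)^{\frac12}.
\end{equation*}

{\em A priori} estimates for these methods were obtained in \cite{CGY,BDE,AOS,BMV},
and for a bilinear analog in \cite{OQS}. The work closest to ours is that of Brenner
and Sung \cite{BS}, who gave a unified derivation of the best known bounds. These are
$E_h\leq Ch|\ln h|$ for both methods and, if $d=2$, $E_h\leq C\beta^{-1/2}h$ for
piecewise constant controls and $E_h\leq C\beta^{-1/2}h^2|\ln h|$ for the variational
discretization. Apart from the explicit factor $\beta^{-1/2}$, their arguments involve
Sobolev norms of $\bar u$ and neighborhoods of the tracking points on which $\bar u$ is
constant. Both can degenerate as $\beta$ and $\bd$ vary. For distributed tracking,
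estimates for the variational discretization at or near $\beta=0$ were derived in
\cite{DH,vDH} under an assumption on the level sets of the adjoint state.

We establish estimates that hold with one constant and one mesh threshold for all
$\beta\in(0,1]$. The first group (Theorem~\ref{thm:All}) is also uniform for $\bd$ in
any bounded set and requires no assumption on the solution:
\begin{equation}\label{eq:IntroAll}
 E_h\leq C\begin{cases}
  h&\text{piecewise constant controls, $d=2,3$},\\
  h|\ln h|^{-1/2}&\text{variational discretization, $d=2$},\\
  h^{1+\gamma}&\text{variational discretization, $d=3$}.
 \end{cases}
\end{equation}
Here $\gamma>0$ depends on $\O$ and the tracking points. As uniform bounds, the first
is sharp, the second is sharp for $J\geq2$, and no $\gamma>0$ serves for all choices
of tracking points in a cube (Theorem~\ref{thm:Lower}). In particular the second order
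bound in \cite{BS}, which is stronger than the second line of \eqref{eq:IntroAll} for
fixed $(\beta,\bd)$, cannot hold uniformly in $(\beta,\bd)$.

The second group (Theorem~\ref{thm:Generic}) concerns the variational discretization
and data outside a closed null set. For such data and $d=2,3$ we have
\begin{equation}\label{eq:IntroGeneric}
 \Etr+\int_\O\omega|\bar u-\bar u_h|\,dx\leq Ch^2|\ln h|^2
 \qquad\forall\,\beta\in(0,1],
\end{equation}
where $\omega>0$ is the sum of the Green's functions with poles at the tracking points
and $C$ depends on $\bd$. If $\beta$ is below a threshold that depends on $\bd$ but not
on $h$, one logarithm suffices. For these data and parameters, the second order bound
in \cite{BS} for the tracked values thus holds without the factor $\beta^{-1/2}$, and
it holds in three dimensions.

Sections~\ref{sec:Continuous} and \ref{sec:Discrete} reduce the continuous and discrete
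problems to equations in $\R^J$. In Section~\ref{sec:SetUp} the error is bounded in
terms of a single integral. We prove \eqref{eq:IntroAll} in Section~\ref{sec:All},
\eqref{eq:IntroGeneric} in Section~\ref{sec:Generic} and the lower bounds in
Section~\ref{sec:Lower}. Section~\ref{sec:Conclusion} contains final comments, and two
technical lemmas are proved in Appendices~\ref{app:Sublevel} and \ref{app:Green}.

We write $\ell=|\ln h|$ and $M=\max(|a|,|b|)$. The positive constants $C$ and $c$, and
the meaning of ``$h$ small'', may depend on $\O$, the tracking points, $a$, $b$, the
quasi-uniformity of the meshes and a bound $R$ for $|\bd|$. They never depend on $h$
or $\beta$.

\section{Continuous Problem}\label{sec:Continuous}
\subsection{The Optimality System}
Let $G_j>0$ be the Dirichlet Green's function of $-\Delta$ with pole $x_j$, and let
\[
 G=(G_1,\ldots,G_J),\qquad \omega=G_1+\cdots+G_J .
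\]
The function $G_j-\Gamma(|\cdot-x_j|)$ is harmonic in $\O$, where
$\Gamma(r)=-(\ln r)/(2\pi)$ for $d=2$ and $\Gamma(r)=1/(4\pi r)$ for $d=3$.
Moreover $G_j\in\LT\cap W^{1,1}(\O)$, and $G_j$ is in $H^2$ outside any neighborhood of
$x_j$. We fix $r_0\in(0,\frac14)$ such that the closed balls $\bar B(x_j,4r_0)$ are
disjoint subsets of $\O$, and we put
\[
 N_r=\bigcup_{j=1}^JB(x_j,r),\qquad \O^\circ=\O\setminus\{x_1,\ldots,x_J\}.
\]

\begin{remark}\label{rem:Analytic}
For $\lambda\in\R^J\setminus\{0\}$, the function $\lambda\cdot G$ is real analytic and
unbounded on the connected set $\O^\circ$. Hence it is not constant on any ball, and its
level sets have measure zero.
\end{remark}

Define
\[
 \Pi_\beta(t)=\max(a,\min(b,t/\beta))\quad\text{and}\quad
 F_\beta(\lambda)=\int_\O\Pi_\beta(\lambda\cdot G)\,G\,dx,
\]
and let $\bl\in\R^J$ have the components $\bl_j=d_j-\bar y(x_j)$. The adjoint state is
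$-\bl\cdot G$, and the necessary and sufficient optimality conditions
(cf. \cite[Section~2]{BMV}) take the form
\begin{equation}\label{eq:Optimality}
 \bar u=\Pi_\beta(\bl\cdot G),\qquad \bl+F_\beta(\bl)=\bd .
\end{equation}
The map $F_\beta$ is Lipschitz and monotone, so $I+F_\beta$ is a bi-Lipschitz bijection
of $\R^J$. Since $|F_\beta|\leq M\|\omega\|_{L^1(\O)}$, we have $|\bl|\leq C$.
Conversely, we may prescribe $\bl$ in a bounded set and obtain bounded data from
\eqref{eq:Optimality}.

\subsection{The Projection}
For $s,t\in\R$ we have
\begin{align}
 |\Pi_\beta(t+s)-\Pi_\beta(t)|&\leq\Pi_\beta(t+|s|)-\Pi_\beta(t-|s|)
  =\big|\{\sigma\in[a,b]:|t-\beta\sigma|\leq|s|\}\big|,\label{eq:Layer}\\
 |\Pi_\beta(t+s)-\Pi_\beta(t)|&\leq\min\big(2M,\ |s|/\beta,\ 4M|s|/|t|\big).
  \label{eq:Pi}
\end{align}
The last bound in \eqref{eq:Pi} follows from the first if $|t|\leq2|s|$. If $|t|>2|s|$
and the left-hand side is not zero, then $|t|\leq2M\beta$ by \eqref{eq:Layer}, and it
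follows from the second.

\subsection{Two Estimates for Combinations of Green's Functions}
The first lemma is a level set condition of the type assumed in \cite{DH,vDH}. In the
present setting it always holds (cf. Appendix~\ref{app:Sublevel}).

\begin{lemma}\label{lem:Sublevel}
There is $\gamma_0\in(0,1]$, depending only on $\O$ and the tracking points, such that
\[
 \big|\{x\in\O:|\lambda\cdot G(x)|\leq\epsilon|\lambda|\}\big|\leq C\epsilon^{\gamma_0}
 \qquad\forall\,\lambda\in\R^J\setminus\{0\},\ \epsilon>0 .
\]
\end{lemma}

The second lemma takes the place of the $H^1$ regularity of the optimal control.

\begin{lemma}\label{lem:Nonlocal}
Let $q=\lambda\cdot G$ be extended by zero to $\R^d$, and let $u=\Pi_\beta(q)$ on
$\R^d$. Then
\[
 h^{-d}\iint_{|x-z|\leq h}[u(x)-u(z)][q(x)-q(z)]\,dx\,dz\leq C|\lambda|h^2 .
\]
\end{lemma}
\begin{proof}
Let $k_h$ be the characteristic function of $B(0,h)$ divided by its volume. By symmetry,
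the left-hand side is a fixed multiple of $\int_{\R^d}u\,(q-k_h*q)\,dx$.

The zero extension of $G_j$ satisfies $-\Delta G_j=\delta_{x_j}-\varpi_j$ in $\R^d$,
where the harmonic measure $\varpi_j$ is a probability measure on $\p\O$. Hence
$\Delta q$ is a measure with total variation at most $2\sum_j|\lambda_j|$. Since $q$ has
compact support, we have, regarding $\Gamma$ as a radial function,
\[
 q-k_h*q=(\Gamma-k_h*\Gamma)*(-\Delta q).
\]
The function $\Gamma-k_h*\Gamma$ vanishes outside $B(0,h)$ by the mean value property,
and its $L^1$ norm is $Ch^2$ by scaling. Thus
$\|q-k_h*q\|_{L^1(\R^d)}\leq C|\lambda|h^2$, and the lemma follows from $|u|\leq M$.
\end{proof}

\section{Discrete Problems}\label{sec:Discrete}
Let $\{\cT_h\}$ be a quasi-uniform family of simplicial meshes of $\O$, where $h$ is the
largest diameter of the elements. We denote by $V_h\subset H^1_0(\O)$ the space of
continuous piecewise linear functions.

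\subsection{The Two Discretizations}
The control space $W_h$ is either the space of piecewise constant functions or $\LT$.
In both cases $Q_h$ is the $L^2$ projection onto $W_h$. The pair
$(\bar y_h,\bar u_h)\in V_h\times W_h$ minimizes \eqref{eq:OCP} subject to
$a\leq u\leq b$ and
\[
 \int_\O\nabla y\cdot\nabla v\,dx=\int_\O uv\,dx\qquad\forall\,v\in V_h .
\]
Define $G_h=(G_{1,h},\ldots,G_{J,h})\in V_h^J$ by
$\int_\O\nabla G_{j,h}\cdot\nabla v\,dx=v(x_j)$ for all $v\in V_h$. Let $\bl_h$ have the
components $d_j-\bar y_h(x_j)$, and let $\bar q_h=\bl_h\cdot G_h$. The discrete
optimality conditions (cf. \cite[Section~3]{BMV}) are
\begin{equation}\label{eq:DOptimality}
 \bar u_h=\Pi_\beta(Q_h\bar q_h),\qquad \bl_h+\int_\O\bar u_hG_h\,dx=\bd .
\end{equation}
For the variational discretization the second equation reads
$\bl_h+F_{\beta,h}(\bl_h)=\bd$, with the monotone map
$F_{\beta,h}(\lambda)=\int_\O\Pi_\beta(\lambda\cdot G_h)G_h\,dx$.

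\subsection{Discrete Green's Functions}
Let $e_j=G_j-G_{j,h}$. Let $\rho(x)$ be the distance from $x$ to the vertices of $\O$ if
$d=2$ and to the edges of $\O$ if $d=3$. We will use the decreasing function
\[
 m(r)=h^2r^{-d}\ln(2+r/h).
\]
The following consequences of the interior estimates of Schatz and Wahlbin \cite{SW}
are largely known. References and proofs are given in Appendix~\ref{app:Green}.

\begin{lemma}\label{lem:Green}
For small $h$ we have, with $r=|x-x_j|$,
\begin{equation}\label{eq:G1}
 \|e_j\|_{L^1(\O)}\leq Ch^2\ell^2,\qquad \|e_j\|_\LT\leq Ch^{2-d/2},\qquad
 \Big|\int_\O e_j\,dx\Big|\leq Ch^2\ell,
\end{equation}
and
\begin{alignat}{2}
 \|e_j\|_{L^2(\O\setminus B(x_j,s))}&\leq Cs^{d/2}m(s)
   &\qquad&\text{if $0<s\leq r_0$},\label{eq:G2}\\
 |e_j(x)|&\leq Cm(r)&&\text{if $h\leq r\leq r_0$},\label{eq:G3}\\
 |e_j(x)|&\leq Ch^2\ell\,\rho(x)^{-d/2}&&\text{if $r\geq r_0$},\label{eq:G4}\\
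 |G_{j,h}(x)-\Gamma(h)|&\leq Ch^{2-d}&&\text{if $r\leq h$}.\label{eq:G5}
\end{alignat}
The constants depend on the pole $x_j$ only through $r_0$.
\end{lemma}

\section{Set-Up for the Error Analysis}\label{sec:SetUp}
From now on we write
\[
 q=\bl\cdot G,\qquad e=\bl\cdot(G-G_h),\qquad \zeta=\bl-\bl_h,
\]
so that $|\zeta|=\Etr$ and $\zeta\cdot G_h=q-e-\bar q_h$. The analysis is built on the
function
\begin{equation}\label{eq:Theta}
 \Theta=|e|\,\big[\Pi_\beta(q+2|e|)-\Pi_\beta(q-2|e|)\big].
\end{equation}
It satisfies, pointwise in $\O^\circ$, the inequality
\begin{equation}\label{eq:Young}
 |\bar u-\Pi_\beta(t)|\,|e|\leq\tfrac12[\bar u-\Pi_\beta(t)](q-t)+\Theta
 \qquad\forall\,t\in\R .
\end{equation}
Indeed, both terms on the right are nonnegative. The first dominates the left-hand side
if $|q-t|\geq2|e|$, and the second does otherwise. We use \eqref{eq:Young} where Young's
inequality would produce a factor $\beta^{-1}$.

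\begin{lemma}\label{lem:SetUp}
For the variational discretization and any measurable $N\subset\O$, we have
\begin{equation}\label{eq:SetUpVD}
 |\zeta|^2+\beta\|\bar u-\bar u_h\|_{L^2(\O\setminus N)}^2
 \leq C\Big(\int_{\O\setminus N}\Theta\,dx+\|\omega\|_{L^1(N)}^2+h^4\ell^4\Big).
\end{equation}
For piecewise constant controls we have
\begin{equation}\label{eq:SetUpP0}
 E_h^2\leq C\Big(\int_\O\Theta\,dx+h^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:Optimality} and \eqref{eq:DOptimality},
\[
 \zeta=\int_{\O\setminus N}(\bar u_h-\bar u)G_h\,dx+\eta,\qquad
 \eta=\int_N(\bar u_h-\bar u)G_h\,dx-\int_\O\bar u(G-G_h)\,dx,
\]
and $|\eta|\leq C(\|\omega\|_{L^1(N)}+h^2\ell^2)$ by \eqref{eq:G1}. Taking the inner
product with $\zeta$ gives
\begin{equation}\label{eq:Identity}
 |\zeta|^2+\int_{\O\setminus N}(\bar u-\bar u_h)(q-\bar q_h)\,dx
 =\int_{\O\setminus N}(\bar u-\bar u_h)e\,dx+\zeta\cdot\eta .
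\end{equation}
Furthermore, \eqref{eq:Pi} and the monotonicity of $\Pi_\beta$ imply
\begin{equation}\label{eq:Coercive}
 \beta(\bar u-\bar u_h)^2\leq(\bar u-\bar u_h)(q-Q_h\bar q_h).
\end{equation}
The estimate \eqref{eq:SetUpVD} follows from \eqref{eq:Identity}, \eqref{eq:Coercive}
and \eqref{eq:Young} with $t=\bar q_h(x)$.

For piecewise constant controls we take $N=\emptyset$ and rewrite \eqref{eq:Identity} as
\begin{align}\label{eq:IdentityP0}
 &|\zeta|^2+\int_\O(\bar u-\bar u_h)(q-Q_h\bar q_h)\,dx\\
 &\qquad=\int_\O(\bar u-\bar u_h)e\,dx+\zeta\cdot\eta
  +\int_\O(\bar u-Q_h\bar u)(q-e-\zeta\cdot G_h)\,dx.\notag
\end{align}
The integrand in Lemma~\ref{lem:Nonlocal} is nonnegative, and therefore
\[
 X:=\sum_{T\in\cT_h}\frac1{2|T|}\int_T\int_T[\bar u(x)-\bar u(z)][q(x)-q(z)]\,dx\,dz
 \leq Ch^2 .
\]
We have $\int_\O(\bar u-Q_h\bar u)q\,dx=X$. Applying \eqref{eq:Young} at $x\in T$ with
$t=q(z)$ and averaging over $z\in T$, we find
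\[
 \int_\O|\bar u-Q_h\bar u|\,|e|\,dx\leq X+\int_\O\Theta\,dx .
\]
Finally, since $G_j\in W^{1,1}(\O)$,
\[
 \Big|\int_\O(\bar u-Q_h\bar u)G_h\,dx\Big|
 \leq C\big(\|G-Q_hG\|_{L^1(\O)}+\|G-G_h\|_{L^1(\O)}\big)\leq Ch .
\]
We insert these bounds into \eqref{eq:IdentityP0} and obtain \eqref{eq:SetUpP0} from
\eqref{eq:Coercive} and \eqref{eq:Young} with $t=(Q_h\bar q_h)(x)$.
\end{proof}

\section{Error Estimates for Arbitrary Data}\label{sec:All}
\subsection{Estimate for the Integral of $\Theta$}
The main point is that a component of $\bl$ can be arbitrarily small without being zero.
Hence there is no fixed neighborhood of $x_j$ on which a constraint is active.

\begin{lemma}\label{lem:Theta}
Let $\gamma=\gamma_0/30$ and $N=N_{h^{3/4}}$. For small $h$ we have
\[
 \int_{\O\setminus N}\Theta\,dx\leq Ch^{2+2\gamma}\qquad\text{and}\qquad
 \int_N\Theta\,dx\leq C\begin{cases}h^2/\ell&\text{if $d=2$},\\
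                                    h^2&\text{if $d=3$}.\end{cases}
\]
\end{lemma}
\begin{proof}
We may assume $\bl\neq0$. By \eqref{eq:Pi},
\begin{equation}\label{eq:ThetaBdd}
 \Theta\leq C\min\big(|e|,\ e^2/|q|\big).
\end{equation}
Let $\delta=h^{\gamma_0/6}$. It follows from \eqref{eq:G2} that
$\|e\|_{L^2(\O\setminus N_\delta)}\leq C|\bl|h^{2-\gamma_0/4}\ell$. Where
$|q|\leq|\bl|h$ we use the first bound in \eqref{eq:ThetaBdd}, the Cauchy--Schwarz
inequality and Lemma~\ref{lem:Sublevel}. Elsewhere we use the second bound. This gives
\[
 \int_{\O\setminus N_\delta}\Theta\,dx
 \leq C\big(h^{2+\gamma_0/4}\ell+h^{3-\gamma_0/2}\ell^2\big)\leq Ch^{2+2\gamma}.
\]

It remains to consider a ball $B=B(x_j,\delta)$. Put $r=|x-x_j|$ and $\mu=|\bl_j|$.
For $i\neq j$ we have $|e_i|\leq Ch^2\ell$ on $B$ by \eqref{eq:G4}. If
$\mu\leq\delta^{1/2}$, then \eqref{eq:G1} yields
\[
 \int_B\Theta\,dx\leq C\|e\|_{L^1(B)}\leq C\delta^{1/2}h^2\ell^2\leq Ch^{2+2\gamma},
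\]
which suffices for both assertions.

Suppose now that $\mu>\delta^{1/2}$. Then $h^2\ell\leq C\mu\,m(\delta)$, so that
\eqref{eq:G1} and \eqref{eq:G3} imply
\begin{equation}\label{eq:eNearPole}
 \|e\|_{L^2(B)}\leq C\mu h^{2-d/2}\qquad\text{and}\qquad
 |e|\leq C\mu\,m(r)\quad\text{for $h\leq r\leq\delta$}.
\end{equation}
On $B$ we have $q=\bl_j\Gamma(r)+w$ with $|w|+|\nabla w|\leq C$, and
$\mu/r\geq\delta^{-1/2}$ is large. We claim that
\begin{equation}\label{eq:Annulus}
 \int_{B\setminus B(x_j,s)}\Theta\,dx\leq C\mu h^3/s\qquad\text{for $h\leq s\leq\delta$}.
\end{equation}
We will use that $\ln^2(2+r/h)\leq Cr/h$ for $r\geq h$.

If $d=3$, then $|q|\geq c\mu/r$ on $B$. By \eqref{eq:ThetaBdd} and
\eqref{eq:eNearPole}, the integral in \eqref{eq:Annulus} is at most
$C\mu\int_s^\delta m(r)^2r^3\,dr\leq C\mu h^3/s$.

If $d=2$, then $|\p_rq|\geq c\mu/r$ for $0<r\leq\delta$. Fix $\sigma\in[a,b]$ and a ray
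from $x_j$, and let $Y$ be the compact set of $r\in[s,\delta]$ for which
$|q-\beta\sigma|\leq2|e|$ on this ray. If $Y\neq\emptyset$ and $r_*=\min Y$, then
\[
 c\mu\ln(r/r_*)\leq|q(r)-q(r_*)|\leq C\mu\,m(r_*)\qquad\forall\,r\in Y .
\]
Since $m(r_*)\leq m(h)\leq C$, we get $Y\subset[r_*,r_*+Cr_*m(r_*)]$ and
\[
 \int_Y|e|\,r\,dr\leq C\mu\,m(r_*)^2r_*^2\leq C\mu h^3/s .
\]
In view of \eqref{eq:Layer} and \eqref{eq:Theta}, integration over $\sigma$ and the rays
gives \eqref{eq:Annulus}.

The first assertion of the lemma now follows from \eqref{eq:Annulus} with $s=h^{3/4}$.
Next we take $s=h$ and note that $\|e\|_{L^1(B(x_j,h))}\leq C\mu h^2$ by
\eqref{eq:eNearPole}. Hence $\int_B\Theta\,dx\leq C\mu h^2$. This proves the second
assertion if $d=3$, and also if $d=2$ and $\mu\leq C_*/\ell$ for a fixed $C_*$.
If $d=2$ and $\mu>C_*/\ell$ with $C_*$ large enough, then $|q|\geq c\mu\ell$ on
$B(x_j,h^{3/4})$, and
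\[
 \int_{B(x_j,h^{3/4})}\Theta\,dx\leq\frac{C\|e\|_{L^2(B)}^2}{\mu\ell}
 \leq\frac{Ch^2}{\ell}.\qedhere
\]
\end{proof}

\subsection{Error Estimates for the Two Discretizations}
We can now combine Lemma~\ref{lem:SetUp} and Lemma~\ref{lem:Theta}.

\begin{theorem}\label{thm:All}
There is $\gamma>0$, depending only on $\O$ and the tracking points, with the following
property. For every $R>0$ there are $C,h_0>0$ such that the estimates below hold for all
$\beta\in(0,1]$, $|\bd|\leq R$ and $h\leq h_0$.
\begin{enumerate}
\item[(a)] For piecewise constant controls, $E_h\leq Ch$.
\item[(b)] For the variational discretization, $\Etr\leq Ch^{1+\gamma}$ and
\[
 E_h\leq C\begin{cases}h|\ln h|^{-1/2}&\text{if $d=2$},\\
                       h^{1+\gamma}&\text{if $d=3$}.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from \eqref{eq:SetUpP0} and Lemma~\ref{lem:Theta}. The bound for $E_h$
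in part (b) for $d=2$ follows in the same way from \eqref{eq:SetUpVD} with $N=\emptyset$.

For $N=N_{h^{3/4}}$ we have $\|\omega\|_{L^1(N)}\leq Ch^{3/2}\ell$, and
\eqref{eq:SetUpVD} becomes
\[
 (\Etr)^2+\beta\|\bar u-\bar u_h\|_{L^2(\O\setminus N)}^2\leq Ch^{2+2\gamma}.
\]
If $d=3$, we also have $\|\bar u-\bar u_h\|_{L^2(N)}^2\leq C|N|\leq Ch^{9/4}$.
\end{proof}

\section{Improved Error Estimates for Almost All Data}\label{sec:Generic}
This section is devoted to the variational discretization. It is known from \cite{DH}
that a nonvanishing gradient of the adjoint state on its zero set leads to good error
estimates. Our adjoint state vanishes on all of $\p\O$, and its gradient vanishes at the
corners and edges. We therefore impose such a condition on the quotient $q/\omega$, and
then show that in the limit $\beta\to0$ it holds for almost all data.

\subsection{Transversal Vectors}
We partition $\bar\O$ into {\em strata}: the set $\O^\circ$, the individual tracking
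points, and the relatively open faces of $\p\O$ of dimensions $0,\ldots,d-1$. Let
$\theta=G/\omega$. This function extends continuously to $x_j$, where its value is the
$j$th coordinate vector.

Let $z$ belong to a stratum $S\subset\p\O$, and let $\p_S$ be a derivative of any order
$\geq0$ in directions tangent to $S$. Near $z$ the domain is invariant under small
translations along $S$. Difference quotients and the Caccioppoli inequality then show
that the harmonic function $\p_SG_j$ is in $H^1$ near $z$ and has zero trace. Hence it
vanishes continuously on $\p\O$ near $z$.

By the boundary Harnack principle (cf. \cite{JK}), the quotient of two positive harmonic
functions in a Lipschitz domain that vanish continuously on an open part of the boundary
extends continuously to that part. On the intersection of $\O$ with a small ball centered
at $z$, the function $\p_SG_j$ is the difference of the harmonic extensions of the
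positive and negative parts of its boundary values. Therefore $(\p_SG)/\omega$ extends
continuously to a neighborhood of $z$ in $\bar\O$. The same is true of $\p_S\theta$, which
is a polynomial in such quotients. In particular $\theta\in C(\bar\O)$, and its
restriction to each stratum is $C^\infty$.

We say that $\lambda\in\R^J$ is {\em transversal} if $0$ is a regular value of the
restriction of $\lambda\cdot\theta$ to each stratum. For a stratum consisting of one point,
this means that $\lambda\cdot\theta$ does not vanish there. Thus all components of a
transversal vector are nonzero. Let $\Sigma$ be the set of vectors that are not
transversal.

\begin{lemma}\label{lem:Cover}
The set $\Sigma$ is closed and has measure zero. For $\nu_*\notin\Sigma$ there are a
closed ball $\Lambda\subset\R^J\setminus\Sigma$ centered at $\nu_*$, a constant $c>0$
and a finite cover of $\bar\O$ by open balls $U$, each of one of the following types.
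\begin{enumerate}
\item[(A)] $|\nu\cdot G|\geq c\,\omega$ on $U\cap\O^\circ$ for all $\nu\in\Lambda$.
\item[(B)] $U$ contains no tracking point, and there is a unit vector $\xi$ such that
$|\p_\xi(\nu\cdot G)|\geq c\,\omega$ on $U\cap\O$ for all $\nu\in\Lambda$. Moreover,
either $\rho\geq c$ on $U$, or $d=3$ and $\rho$ equals on $U$ the distance to a line
parallel to $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in\bar\O$ belong to the stratum $S$. If $\nu_*\cdot\theta(z)\neq0$, then (A) holds
near $z$ for $\nu$ near $\nu_*$. Otherwise there is a unit vector $\xi$ tangent to $S$
such that
\[
 \big(\p_\xi(\nu_*\cdot G)/\omega\big)(z)=\nu_*\cdot\p_\xi\theta(z)\neq0 .
\]
Both expressions stay away from zero near $z$ and for $\nu$ near $\nu_*$, which gives (B)
on a small ball centered at $z$. The second alternative for $\rho$ occurs when $d=3$ and
$S$ is an edge. If the ball is small enough, then $\xi$ is tangent to every stratum that
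meets it, so the zeros of $\nu\cdot\theta$ in the ball are regular. By compactness we
obtain the cover and the ball $\Lambda$. In particular $\Sigma$ is closed.

With $\bm1=(1,\ldots,1)$ we have $(\lambda-t\bm1)\cdot\theta=\lambda\cdot\theta-t$. By
Sard's theorem, $\Sigma$ meets each line parallel to $\bm1$ in a null set. Hence
$|\Sigma|=0$.
\end{proof}

In the next lemma the constants also depend on $\nu_*$.

\begin{lemma}\label{lem:Local}
Let $\nu_*$ and $\Lambda$ be as in Lemma~\ref{lem:Cover}. There are $r_1\in(0,r_0]$ and
$\kappa_1\geq0$, with $\kappa_1=0$ if $d=2$, such that the following holds for small $h$.
For all $\nu,\nu'\in\Lambda$ and $\tau\in(0,1]$, the functions $v=\Pi_\tau(\nu\cdot G)$
and $v_h=\Pi_\tau(\nu'\cdot G_h)$ satisfy
\begin{gather}
 v=v_h\quad\text{on $N_{r_1}\setminus N_{\kappa_1h}$},\label{eq:Local1}\\
 \int_\O\omega|v-v_h|\,dx\leq C(h^2\ell+|\nu-\nu'|).\label{eq:Local2}
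\end{gather}
Moreover,
\begin{equation}\label{eq:Local3}
 |F_\tau(\nu)-F_{\tau,h}(\nu)|\leq Ch^2\ell .
\end{equation}
\end{lemma}
\begin{proof}
On $\Lambda$ the component $\nu_j$ has a fixed sign and is bounded away from zero.
For $i\neq j$, the functions $G_i$ and $G_{i,h}$ are bounded on $B(x_j,r_0)$. If $d=2$,
then $G_{j,h}\geq\Gamma(\max(|x-x_j|,h))-C$ on this ball by \eqref{eq:G3} and
\eqref{eq:G5}. If $d=3$, then \eqref{eq:G3} gives $G_{j,h}\geq G_j/2$ for
$\kappa_1h\leq|x-x_j|\leq r_0$, provided $\kappa_1$ is large. Hence, for small $r_1$ and
$h$, both $\nu\cdot G$ and $\nu'\cdot G_h$ have the sign of $\nu_j$ and modulus greater
than $M$ on $B(x_j,r_1)\setminus B(x_j,\kappa_1h)$. On this set $v$ and $v_h$ equal the
same constant $c_j\in\{a,b\}$, which proves \eqref{eq:Local1}.

The contribution of $N_{\kappa_1h}$ to \eqref{eq:Local2} is at most $Ch^2$. Let
$\epsilon=h^2\ell+|\nu-\nu'|$. By \eqref{eq:G3} and \eqref{eq:G4},
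\begin{equation}\label{eq:Perturbation}
 |\nu\cdot G-\nu'\cdot G_h|\leq C_1\epsilon\,\rho^{-d/2}
 \qquad\text{on $\O\setminus N_{r_1}$}.
\end{equation}
On a ball of type (A), outside $N_{r_1}$, we have
$\omega|v-v_h|\leq C\epsilon\rho^{-d/2}$ by \eqref{eq:Pi}, and $\rho^{-d/2}\in L^1(\O)$.

Let $U$ be of type (B). A line parallel to $\xi$ meets the convex set $U\cap\O$ in a
segment $L$, on which $\nu\cdot G$ is strictly monotone. Put
$s_L=C_1\epsilon\sup_L\rho^{-d/2}$. By \eqref{eq:Layer},
\[
 \int_{L\setminus N_{r_1}}\omega|v-v_h|\,d\cH^1
 \leq C\int_a^b\int_{L\cap\{|\nu\cdot G-\tau\sigma|\leq s_L\}}
   |\p_\xi(\nu\cdot G)|\,d\cH^1\,d\sigma\leq Cs_L,
\]
where $\cH^k$ denotes the $k$-dimensional Hausdorff measure. The integral of $s_L$ over
all these lines is at most $C\epsilon$, because either $\rho\geq c$, or $\rho^{-3/2}$ is
constant on each $L$ and integrable over the two dimensional cross section. This proves
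\eqref{eq:Local2}.

Finally, for $\nu'=\nu$ the $j$th component of $F_\tau(\nu)-F_{\tau,h}(\nu)$ is
\[
 \int_\O(v-v_h)G_j\,dx+c_j\int_\O e_j\,dx+\int_\O(v_h-c_j)e_j\,dx .
\]
The last integrand vanishes on $B(x_j,r_1)\setminus B(x_j,\kappa_1h)$. Therefore
\eqref{eq:Local3} follows from \eqref{eq:Local2}, \eqref{eq:G1}, \eqref{eq:G2} and the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Set of Regular Data}
The attainable point values form the compact convex set
\[
 Z=\Big\{\int_\O uG\,dx:\ a\leq u\leq b\Big\}\subset\R^J .
\]
Let $\lambda_0(\bd)=\bd-P_Z\bd$, where $P_Z$ is the Euclidean projection onto $Z$. Since
$\bd-\bl\in Z$, we have $|\lambda_0|^2+|\bl-\lambda_0|^2\leq|\bl|^2$. The optimality of
$\bar u$ gives $|\bl|^2\leq|\lambda_0|^2+\beta M^2|\O|$. Consequently
\begin{equation}\label{eq:Limit}
 |\bl-\lambda_0(\bd)|^2\leq\beta M^2|\O| .
\end{equation}
In the interior of $Z$, where $\lambda_0=0$, we need the limit of $\bl/\beta$.

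\begin{lemma}\label{lem:Interior}
For $\bd_*\in\operatorname{int}Z$ the equation $F_1(\mu)=\bd_*$ has a unique solution
$\mu_0(\bd_*)$, and $F_1$ is strongly monotone near this solution. Moreover
$\bl/\beta\to\mu_0(\bd_*)$ as $(\beta,\bd)\to(0,\bd_*)$, and $\mu_0$ is continuous.
\end{lemma}
\begin{proof}
The vector $\mu=\bl/\beta$ satisfies $\beta\mu+F_1(\mu)=\bd$. Since $\Pi_1(t)$ maximizes
$\sigma t-\sigma^2/2$ over $\sigma\in[a,b]$, we have $t\,\Pi_1(t)\geq\sigma t-M^2/2$ for
all such $\sigma$. For $\bd\in Z$ it follows that
\[
 \mu\cdot\bd\geq\mu\cdot F_1(\mu)\geq\max_{z\in Z}\mu\cdot z-\tfrac12M^2|\O|
 \geq\mu\cdot\bd+|\mu|\dist(\bd,\p Z)-\tfrac12M^2|\O| .
\]
Thus $\bl/\beta$ stays bounded as $(\beta,\bd)\to(0,\bd_*)$, and each of its limit points
solves $F_1(\mu)=\bd_*$.

Let $\mu_*$ be any solution. If the set $\{a<\mu_*\cdot G<b\}$ were empty, the continuous
function $\Pi_1(\mu_*\cdot G)$ would be identically $a$ or identically $b$ on $\O^\circ$.
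Then $\bd_*$ would minimize or maximize the first coordinate on $Z$, which is impossible.
Hence there is a ball $B\subset\O^\circ$ on which $a<\mu\cdot G<b$ for all $\mu$ near
$\mu_*$. For $\mu,\mu'$ near $\mu_*$, Remark~\ref{rem:Analytic} gives
\[
 [F_1(\mu)-F_1(\mu')]\cdot(\mu-\mu')\geq\int_B|(\mu-\mu')\cdot G|^2dx\geq c|\mu-\mu'|^2 .
\]
Together with the global monotonicity of $F_1$ this implies uniqueness, and hence the
asserted convergence. The continuity of $\mu_0$ follows because the convergence is joint
in $(\beta,\bd)$.
\end{proof}

We define the set of regular data by
\begin{equation}\label{eq:D}
 \cD=\{\bd\notin Z:\lambda_0(\bd)\notin\Sigma\}\cup
     \{\bd\in\operatorname{int}Z:\mu_0(\bd)\notin\Sigma\}.
\end{equation}
It depends only on $\O$, the tracking points, $a$ and $b$.

\begin{lemma}\label{lem:FullMeasure}
The set $\cD$ is open and its complement has measure zero.
\end{lemma}
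\begin{proof}
The set is open because $\lambda_0$ and $\mu_0$ are continuous and $\Sigma$ is closed.
The sets $\p Z$ and $F_1(\Sigma)$ are null, since $Z$ is convex and $F_1$ is Lipschitz.
It remains to show that $|\lambda_0^{-1}(A)|=0$ for every compact
$A\subset\Sigma\setminus\{0\}$. The computation below is modeled on the formulas for
mixed volumes and area measures of zonoids (cf. \cite[Section~5.3]{Schneider}).

Let $\chi\in C_c(\R^J)$ be nonnegative with $\chi=1$ on $A$. By \eqref{eq:Limit}, Fatou's
lemma and the change of variables $\bd=\lambda+F_\beta(\lambda)$,
\[
 |\lambda_0^{-1}(A)|\leq\liminf_{\beta\to0}
 \int_{\R^J}\chi(\lambda)\det\big(I+DF_\beta(\lambda)\big)\,d\lambda .
\]
For $\lambda\neq0$ we have $DF_\beta(\lambda)=\int_\O\Pi_\beta'(\lambda\cdot G)GG^Tdx$ by
Remark~\ref{rem:Analytic}. For $z=(z_1,\ldots,z_k)\in\O^k$, let $V(z)$ be the square root
of the Gram determinant of $G(z_1),\ldots,G(z_k)$, and let $L(z)$ be the orthogonal
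complement of these vectors. Expansion into principal minors and the Cauchy--Binet
formula give
\[
 \det\big(I+DF_\beta(\lambda)\big)=1+\sum_{k=1}^J\frac1{k!}\int_{\O^k}V(z)^2
 \prod_{i=1}^k\Pi_\beta'(\lambda\cdot G(z_i))\,dz .
\]
If $V(z)>0$, a linear change of variables shows that
\[
 V(z)\int_{\R^J}\chi(\lambda)\prod_{i=1}^k\Pi_\beta'(\lambda\cdot G(z_i))\,d\lambda
 =\int_{[a,b]^k}\int_{\{\lambda:\,\lambda\cdot G(z_i)=\beta\sigma_i\ \forall i\}}
 \chi\,d\cH^{J-k}\,d\sigma .
\]
The right-hand side is bounded independently of $z$ and $\beta$, and it tends to
$(b-a)^k\int_{L(z)}\chi\,d\cH^{J-k}$ as $\beta\to0$. Since $V\in L^1(\O^k)$, we can apply
dominated convergence twice, first as $\beta\to0$ and then as $\chi$ decreases to the
characteristic function of $A$. As $|A|=0$, the result is
\begin{equation}\label{eq:Area}
 |\lambda_0^{-1}(A)|\leq\sum_{k=1}^J\frac{(b-a)^k}{k!}
 \int_{\{V>0\}}V(z)\,\cH^{J-k}(A\cap L(z))\,dz .
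\end{equation}
The term with $k=J$ vanishes because $0\notin A$. The other terms vanish by induction on
$k$ and the following claim.

{\em If $L\subset\R^J$ is a subspace of dimension $n\geq2$ with $\cH^n(A\cap L)=0$, then
for almost every $x\in\O$ the space $L\cap G(x)^\perp$ has dimension $n-1$ and meets $A$
in an $\cH^{n-1}$-null set.}

To prove the claim, identify $L$ with $\R^{n-1}\times\R$ by an orthonormal basis, and let
$(g_1,\ldots,g_n)$ be the projection of $G$ onto $L$. By Remark~\ref{rem:Analytic}, the
function $f=(g_1,\ldots,g_{n-1})/g_n$ is defined on an open subset of $\O$ of full
measure, and there $L\cap G(x)^\perp=\{(t,-t\cdot f(x)):t\in\R^{n-1}\}$. For $t\neq0$ the
analytic function $t\cdot f$ is not constant on any ball, again by
Remark~\ref{rem:Analytic}. Its gradient is therefore nonzero almost everywhere, and so
preimages of null sets under $t\cdot f$ are null. For almost every $t$ the slice
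$\{s:(t,s)\in A\}$ is null. Hence $\{(t,x):(t,-t\cdot f(x))\in A\}$ is null, and the claim
follows from Fubini's theorem.
\end{proof}

\subsection{Error Estimates for the Variational Discretization}
We are ready to prove the second main result.

\begin{theorem}\label{thm:Generic}
Let $d\in\{2,3\}$, let $\cD_0$ be a compact subset of the open set $\cD$ of full measure
defined in \eqref{eq:D}, and let $\O_0\Subset\O$. There are positive constants $C$, $h_0$
and $\beta_0$, which may depend on $\cD_0$ and $\O_0$, such that the variational
discretization satisfies, for all $\bd\in\cD_0$ and $h\leq h_0$,
\begin{alignat}{2}
 \Etr+\int_\O\omega|\bar u-\bar u_h|\,dx&\leq Ch^2|\ln h|^2
  &\quad&\text{if $0<\beta\leq1$},\label{eq:Generic1}\\
 \Etr+\int_\O\omega|\bar u-\bar u_h|\,dx&\leq Ch^2|\ln h|
  &&\text{if $0<\beta\leq\beta_0$},\label{eq:Generic2}\\
 \beta\|\bar u-\bar u_h\|_{L^2(\O_0)}^2&\leq C\big(h^4|\ln h|^2+(d-2)\beta h^3\big)
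  &&\text{if $0<\beta\leq\beta_0$}.\label{eq:Generic3}
\end{alignat}
\end{theorem}
\begin{proof}
By compactness, it suffices to prove \eqref{eq:Generic2} and \eqref{eq:Generic3} for
$(\beta,\bd)$ near $(0,\bd_*)$, where $\bd_*\in\cD$. Let
\[
 (\alpha,\tau,\nu_*)=\begin{cases}(1,\beta,\lambda_0(\bd_*))&\text{if $\bd_*\notin Z$},\\
  (\beta,1,\mu_0(\bd_*))&\text{if $\bd_*\in\operatorname{int}Z$},\end{cases}
\]
and put $\nu=\bl/\alpha$, $\nu_h=\bl_h/\alpha$, $\Psi=\alpha I+F_\tau$ and
$\Psi_h=\alpha I+F_{\tau,h}$. Then
\[
 \bar u=\Pi_\tau(\nu\cdot G),\qquad\bar u_h=\Pi_\tau(\nu_h\cdot G_h),\qquad
 \Psi(\nu)=\bd=\Psi_h(\nu_h).
\]
Let $\Lambda$ be the ball of Lemma~\ref{lem:Cover}. After shrinking it, we may assume that
$\Psi$ is strongly monotone on $\Lambda$ with a constant independent of $\beta$. This is
clear if $\alpha=1$, and otherwise it follows from Lemma~\ref{lem:Interior}. By
\eqref{eq:Limit} and Lemma~\ref{lem:Interior}, $\nu$ lies in the concentric ball of half
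the radius if $(\beta,\bd)$ is close to $(0,\bd_*)$.

Let $\nu'\in\Lambda$ be a point of the segment joining $\nu$ and $\nu_h$. The
monotonicity of $\Psi_h$ and \eqref{eq:Local3} give
\begin{align*}
 0&\geq[\Psi_h(\nu')-\Psi_h(\nu_h)]\cdot(\nu'-\nu)\\
  &=[\Psi_h(\nu')-\Psi(\nu)]\cdot(\nu'-\nu)\geq c|\nu'-\nu|^2-Ch^2\ell\,|\nu'-\nu| .
\end{align*}
For small $h$ the segment therefore cannot reach $\p\Lambda$, and we conclude that
$\nu_h\in\Lambda$ and $|\nu-\nu_h|\leq Ch^2\ell$. Since $\Etr=\alpha|\nu-\nu_h|$, the
estimate \eqref{eq:Generic2} follows from \eqref{eq:Local2}.

On $\O_0\setminus N_{r_1}$ we have $\omega\geq c$. We also have
$\beta|\bar u-\bar u_h|\leq Ch^2\ell$ there, by \eqref{eq:Pi}, \eqref{eq:Perturbation}
and $\beta\leq\tau$. Hence \eqref{eq:Generic2} implies
$\beta\|\bar u-\bar u_h\|^2_{L^2(\O_0\setminus N_{r_1})}\leq Ch^4\ell^2$. By
\eqref{eq:Local1}, the contribution of $N_{r_1}$ is at most $C\beta(\kappa_1h)^d$. This
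proves \eqref{eq:Generic3}.

It remains to prove \eqref{eq:Generic1} for $\beta\in[\beta_0,1]$, where $\Pi_\beta$ has
the Lipschitz constant $1/\beta_0$. Let $\tilde u=\Pi_\beta(\bl\cdot G_h)=\Pi_\beta(q-e)$.
Outside $N_{r_0}$ we have $\omega|\bar u-\tilde u|\leq C|e|$. On $B(x_j,r_0)$, the
estimates \eqref{eq:Pi} and \eqref{eq:G4} give
\[
 |\bar u-\tilde u|\leq|\Pi_\beta(q)-\Pi_\beta(q-\bl_je_j)|+Ch^2\ell
 \leq C\frac{|\bl_j|\,|e_j|}{1+|q|}+Ch^2\ell,
\]
and $|\bl_j|\,\omega\leq C(1+|q|)$. Thus
$\int_\O\omega|\bar u-\tilde u|\,dx\leq Ch^2\ell^2$ by \eqref{eq:G1}. Since
$F_{\beta,h}$ is monotone,
\[
 |\zeta|\leq|F_\beta(\bl)-F_{\beta,h}(\bl)|
 \leq\int_\O\omega|\bar u-\tilde u|\,dx+M\|G-G_h\|_{L^1(\O)}\leq Ch^2\ell^2 .
\]
The proof is completed by the bound
$\int_\O\omega|\tilde u-\bar u_h|\,dx\leq\beta_0^{-1}|\zeta|\,\|\omega\|_\LT\|G_h\|_\LT
\leq C|\zeta|$.
\end{proof}

\begin{remark}
If $\cD_0\subset\operatorname{int}Z$, then $\alpha=\beta$ and $\tau=1$. In this case the
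proof, together with \eqref{eq:G2}, gives the stronger estimates
$\Etr\leq C\beta h^2\ell$ and $\|\bar u-\bar u_h\|_\LT\leq C(h^2\ell+(d-2)h^{3/2})$ for
$\beta\leq\beta_0$.
\end{remark}

\begin{remark}
In general $\O_0$ cannot be replaced by $\O$ in \eqref{eq:Generic3}. Let $d=2$, $J=1$,
$a<0<b$ and $d_1>\max Z$, so that $d_1\in\cD$ and $\bl\geq c$. Suppose that $\O$ has a
corner with angle $\pi/p$, $1<p<2$, that belongs to only one triangle $T\in\cT_h$. Then
$\bar u_h=0$ on $T$, whereas $G_1\geq ch^p$ on a fixed fraction of $T$ by comparison with
$r^p\sin(p\varphi)$. For $\beta=h^p$ we obtain
$\beta\|\bar u-\bar u_h\|_\LT^2\geq ch^{2+p}$.
\end{remark}

\section{Lower Bounds}\label{sec:Lower}
We now examine the sharpness of the bounds for $E_h$ in Theorem~\ref{thm:All}. We will use
the following classical estimate (cf. \cite[Section~2]{CCW}): if $k\geq1$ and
$|f^{(k)}|\geq c>0$ on an interval, then on that interval
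\begin{equation}\label{eq:vdC}
 |\{|f|\leq\epsilon\}|\leq C_k(\epsilon/c)^{1/k}.
\end{equation}

\begin{theorem}\label{thm:Lower}
The following estimates hold for small $h$.
\begin{enumerate}
\item[(a)] For piecewise constant controls and $\beta=1$, there is $\bd$ such that
$E_h\geq ch$.
\item[(b)] Let $d=2$ and $J\geq2$. There is a bounded family of data $\bd_h$ such that
the variational discretization with $\beta=1/|\ln h|$ satisfies
$E_h\geq ch|\ln h|^{-1/2}$.
\item[(c)] Let $\O=(-\frac12,\frac12)^3$, $b=-a=1$ and $\epsilon>0$. There are finitely
many tracking points, a sequence of uniform meshes and a bounded family of data $\bd_h$
such that the variational discretization with $\beta=h^2$ satisfies
$E_h\geq ch^{1+\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we prescribe a bounded $\bl$ and define the data by \eqref{eq:Optimality}.

(a) Take $\bl=(\pm1,0,\ldots,0)$, with the plus sign if $b>0$ and the minus sign
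otherwise. Since $G_1$ attains all positive values, there is a ball on which
$\bar u=\pm G_1$ is smooth and $|\nabla\bar u|\geq c$. Taylor's formula on the elements in
this ball gives $\|\bar u-\bar u_h\|_\LT\geq\|\bar u-Q_h\bar u\|_\LT\geq ch$.

(b) Write $G_1=\Gamma(|\cdot-x_1|)+w_1$ and take
\[
 \bl_1=\beta=\frac1\ell,\qquad
 \bl_2=-\frac{(2\pi)^{-1}+\beta w_1(x_1)}{G_2(x_1)},\qquad\bl_j=0\quad(j>2).
\]
Then $U_h(z)=q(x_1+hz)/\beta$ converges to $\Gamma(|z|)$ in
$C^2_{loc}(\R^2\setminus\{0\})$. Let $t>0$ satisfy $\Gamma(t)=(a+b)/2$. On a small fixed
disc $B$ centered at $(t,0)$ we have $|U_h-(a+b)/2|\leq(b-a)/4$ and $\p_1^2U_h\geq c$.

Only a bounded number of the rescaled triangles meet $B$, so one of them, $\hat T$,
satisfies $|\hat T\cap B|\geq c$. On $\hat T$ we have $\bar u_h(x_1+hz)=\Pi_1(f(z))$ with
$f$ affine. By \eqref{eq:vdC} with $k=2$, there is $\eta>0$ independent of $h$ such that
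$|U_h-f|\geq\eta$ on half of the convex set $\hat T\cap B$. Therefore
$|\bar u-\bar u_h|\geq\min(\eta,(b-a)/4)$ on a set of measure at least $ch^2$, and
$E_h^2\geq c\beta h^2$.

(c) The idea is to make $q$ even and very flat at two mirror points, where $\bar q_h$ has
an odd part of size $h^2$.

Let $s=3^{-n}$ and $h=\sqrt3\,s$. Divide $\O$ into cubes of side $s$, and each cube into
six tetrahedra around the diagonal parallel to $(1,1,1)$. The stiffness matrix of this
mesh is a multiple of the seven-point Laplacian. Let $x^*$ be the reflection of $x$ in the
plane where the third coordinate vanishes. Let $g(x,\xi)$ and $g_h(x,\xi)$ be the
continuous and discrete Green's functions. Both are symmetric in their arguments,
$g(x^*,\xi^*)=g(x,\xi)$, and $g_h(x^*,\xi^*)=g_h(x,\xi)$ whenever $x$ and $\xi$ are nodes.

The function $W(x)=\p_{\xi_3}(\p_{\xi_1}+\p_{\xi_2})g(x,\xi)|_{\xi=0}$ is unbounded near
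the origin, so we can fix $z\in\O$ with $z\neq z^*$ and $W(z)\neq0$. Let $P$ be the set of
points of $\O$ in the plane of reflection whose first two coordinates belong to
$\frac12+\bigcup_{i\geq0}3^{-i}\mathbb Z$. The origin lies in $\bar P\setminus P$.

Fix an integer $k>\max(3,3/\epsilon)$. The Taylor polynomials of degree $k-1$ at $z$ of the
functions $g(\cdot,\xi)$, $\xi\in P$, span a finite dimensional space. This space is closed
and so contains the Taylor polynomial of $g(\cdot,0)$. Hence there are $x_1=0$, distinct
$x_2,\ldots,x_J\in P$ and $\bl\in\R^J$ with $\bl_1=1$, all independent of $h$, such that
\begin{equation}\label{eq:Flat}
 |q(x^*)|=|q(x)|\leq C|x-z|^k\qquad\text{for $x$ near $z$}.
\end{equation}

For $j\geq2$ and large $n$, the point $x_j$ is the midpoint of an edge whose endpoints are
mirror images. Thus $G_{j,h}(x^*)=G_{j,h}(x)$ at all nodes $x$. The point $x_1$ is the
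midpoint of the edge with endpoints $\xi_\pm=\pm\frac s2(1,1,1)$. At the nodes we therefore
have
\begin{equation}\label{eq:Odd}
 \bar q_h(x)-\bar q_h(x^*)=\tfrac12(\bl_h)_1\,s^2\,\widetilde W(x),\qquad
 \widetilde W(x)=s^{-2}\sum_\pm[g_h(x,\xi_\pm)-g_h(x,\xi_\pm^*)].
\end{equation}
Note that $\widetilde W(x)$ is the sum of two mixed second difference quotients of
$g_h(x,\cdot)$, corresponding to $\p_{\xi_1}\p_{\xi_3}$ and $\p_{\xi_2}\p_{\xi_3}$.

Let the nodes $x$ tend to $z$ as $n\to\infty$. Near the origin the functions
$g_h(x,\cdot)$ are discrete harmonic, and they converge uniformly to $g(z,\cdot)$ by
Lemma~\ref{lem:Green}. Uniformly bounded discrete harmonic functions have locally bounded
difference quotients of every order (cf. \cite{CFL}). By the Arzel\`a--Ascoli theorem, the
difference quotients converge locally uniformly to the derivatives of the limit. Hence
$\widetilde W(x)\to W(z)$. Also $(\bl_h)_1\to1$ by Theorem~\ref{thm:All}.

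Let $r=c_1h^{2/k}$ with $c_1\in(0,1]$, so that $h/r\to0$. By \eqref{eq:Odd} there is
$c_2\in(0,1]$, independent of $c_1$, such that for large $n$ and every node $x\in B(z,r)$
we have $|\bar q_h|\geq2c_2\beta$ at $x$ or at $x^*$. The modulus of an affine function on
a tetrahedron is at least half of its maximum on $1/64$ of the volume. Hence
$|\bar u_h|\geq c_2$ on a subset of $B(z,2r)\cup B(z^*,2r)$ of measure at least $cr^3$.
On these two balls \eqref{eq:Flat} gives $|\bar u|\leq C(2c_1)^k\leq c_2/2$ if $c_1$ is
small. We conclude that $E_h^2\geq c\beta r^3\geq ch^{2+6/k}$.
\end{proof}

\begin{remark}
In part (c) we have $\beta\to0$, and $|\bar u-\bar u_h|\geq c$ on a set of measure at least
$ch^{6/k}$ in a fixed interior subdomain, where $k>3$. Hence each of
\eqref{eq:Generic1}--\eqref{eq:Generic3} can fail if $\cD_0$ is allowed to be an arbitrary
compact subset of $\R^J$.
\end{remark}

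\section{Concluding Remarks}\label{sec:Conclusion}
The estimates in Theorems~\ref{thm:All} and \ref{thm:Generic} rely on the geometry of the
level sets of $\lambda\cdot G$ instead of the regularity of the optimal control. This is
why they are uniform in $\beta$. Since \eqref{eq:Limit} and its proof carry over to the
discrete problems, the bounds for $\Etr$ also hold for $\beta=0$, where the continuous and
discrete optimal point values are still unique.

We have not determined the best exponent $\gamma$ for a given set of tracking points, nor
whether the second logarithm in \eqref{eq:Generic1} is needed. The lower bounds (b) and (c)
in Theorem~\ref{thm:Lower} use data that vary with $h$. They show the sharpness of
estimates that are uniform on bounded sets of data, and they do not identify the worst rate
for a single $\bd\notin\cD$.

\appendix
\section{Sublevel Sets of Combinations of Green's Functions}\label{app:Sublevel}
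We begin with a general observation. Let $\mathcal F$ be a family of real analytic
functions on a connected open set $U\subset\R^d$ that is compact in $C^\infty(U)$ and does
not contain $0$, and let $U_0\Subset U$. Then there is $\gamma_1>0$ such that
\begin{equation}\label{eq:Family}
 |\{x\in U_0:|f(x)|\leq\epsilon\}|\leq C\epsilon^{\gamma_1}
 \qquad\forall\,f\in\mathcal F,\ \epsilon>0 .
\end{equation}
Indeed, for each $(f,x)\in\mathcal F\times\bar U_0$ some directional derivative
$\p_\xi^kf(x)$, $k\geq0$, is nonzero, and it stays away from zero near $(f,x)$. The estimate
follows from \eqref{eq:vdC} on lines parallel to $\xi$ and a finite covering.

\begin{proof}[Proof of Lemma~\ref{lem:Sublevel}]
We may assume that $|\lambda|=1$ and that $\epsilon$ is small. Let $q=\lambda\cdot G$,
extended by zero.

On $\O\setminus N_{2r_0}$ we use the monotonicity of Almgren's frequency in convex domains
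(cf. \cite{AEK}), whose proof we recall. For $x\in\bar\O\setminus N_{2r_0}$ and
$0<r\leq r_0$, let
\[
 H(r)=r^{1-d}\int_{\p B(x,r)}q^2\,dS,\qquad
 D(r)=\int_{B(x,r)}|\nabla q|^2dz=\int_{\p B(x,r)}q\,\p_rq\,dS .
\]
We have $H'=2r^{1-d}D$, and $H,D>0$ by Remark~\ref{rem:Analytic}. Since
$q\in H^2(\O\cap B(x,r_0))$, the Rellich identity gives, for almost every $r$,
\[
 rD'=(d-2)D+2r\int_{\p B(x,r)}(\p_rq)^2dS
 +\int_{\p\O\cap B(x,r)}[(z-x)\cdot\bm n]\,(\p_{\bm n}q)^2\,dS(z),
\]
where $\bm n$ is the outer normal. The last term is nonnegative by convexity, and the
Cauchy--Schwarz inequality then shows that $rH'/H=2r^{2-d}D/H$ is nondecreasing.

By continuity and compactness in $(x,\lambda)$, we have $c\leq H(r_0/2)\leq H(r_0)\leq C$.
Consequently there is $n\geq1$, independent of $x$ and $\lambda$, such that
\[
 H(2r)\leq CH(r)\quad\text{and}\quad H(r)\geq cr^{2n}\qquad\text{for $r\leq r_0/2$}.
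\]
If $4\delta\leq\min(r_0,\dist(x,\p\O))$, the function $z\mapsto q(x+\delta z)/H(\delta)^{1/2}$
is harmonic in $B(0,4)$. It is bounded in $L^2(B(0,4))$ and has norm one in
$L^2(\p B(0,1))$, so \eqref{eq:Family} applies. We cover the points of
$\O\setminus N_{2r_0}$ at distance at least $4\delta$ from $\p\O$ by $C\delta^{-d}$ such
balls $B(x,\delta)$ and obtain
\[
 |\{x\in\O\setminus N_{2r_0}:|q|\leq\epsilon\}|
 \leq C\delta+C(\epsilon\delta^{-n})^{\gamma_1}.
\]
The choice $\delta=\epsilon^{1/(2n)}$ gives a positive power of $\epsilon$.

On $B(x_j,4r_0)$ we write $q=\lambda_j\Gamma(r)+w$ with $w$ harmonic. In polar coordinates
$x=x_j+r\vartheta$, the function
\[
 f=r^{d-1}\p_rq=-\frac{\lambda_j}{|\p B(0,1)|}
   +r^{d-1}\vartheta\cdot\nabla w(x_j+r\vartheta)
\]
is real analytic in $r\in(-4r_0,4r_0)$ and the angles, and it depends linearly on
$\lambda$. It does not vanish identically, for otherwise $\lambda_j=0$ and $w$ would be
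constant. By \eqref{eq:Family}, the part of $B(x_j,2r_0)$ where $|f|\leq\eta$ has measure at
most $C\eta^{\gamma_2}$ for some $\gamma_2>0$.

On each ray, divide $(0,2r_0]$ into at most $C/\eta$ intervals on which the oscillation of
$f$ is at most $\eta/2$. If such an interval contains a point with $|f|>\eta$, then
$|\p_rq|\geq\eta/2$ on all of it, and the part where $|q|\leq\epsilon$ has length at most
$4\epsilon/\eta$. Therefore
\[
 |\{x\in B(x_j,2r_0):|q|\leq\epsilon\}|\leq C\eta^{\gamma_2}+C\epsilon\eta^{-2},
\]
and we take $\eta=\epsilon^{1/3}$.
\end{proof}

\section{Error Estimates for Discrete Green's Functions}\label{app:Green}
We use the interior estimate \cite[Corollary~5.1]{SW} in the following form. There is
$\kappa\geq1$ with this property. Suppose that $s\geq\kappa h$, that $B=B(x,s)$ is covered
by a quasi-uniform mesh, that $w\in W^{2,\infty}(B)$, and that $w_h$ is a $P_1$ finite
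element function with $\int_B\nabla(w-w_h)\cdot\nabla v\,dz=0$ for all $P_1$ finite element
functions $v$ supported in $B$. Then
\begin{equation}\label{eq:SW}
 |(w-w_h)(x)|\leq C\big(h^2\ln(2+s/h)\,|w|_{W^{2,\infty}(B)}
 +s^{-d/2}\|w-w_h\|_{L^2(B)}\big).
\end{equation}
We also recall that a harmonic function on $B(x,2s)$ satisfies
\begin{equation}\label{eq:MeanValue}
 |w|_{W^{2,\infty}(B(x,s))}\leq Cs^{-d/2}|w|_{H^2(B(x,2s))}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:Green}]
The first estimate in \eqref{eq:G1} is \cite[Lemma~5.3]{BMV}. The second goes back to
\cite{Scott,Casas}; see also the proof of \cite[Lemma~5.4]{BMV}.

For $f\in\LT$, let $w\in H^1_0(\O)$ solve $-\Delta w=f$, and let $w_h\in V_h$ be its Ritz
projection. Then
\[
 \int_\O fe_j\,dx=(w-w_h)(x_j),\qquad
 \|w-w_h\|_\LT\leq Ch^2|w|_{H^2(\O)}\leq Ch^2\|f\|_\LT .
\]
For $f=1$ the function $w$ is smooth in $\O$, and \eqref{eq:SW} gives the third estimate in
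\eqref{eq:G1}. If $f$ vanishes on $B(x_j,s)$ and $s\geq2\kappa h$, we apply \eqref{eq:SW}
and \eqref{eq:MeanValue} on $B(x_j,s/2)$ and obtain \eqref{eq:G2} by duality, as in
\cite[Lemma~5.5]{BMV}. For $s<2\kappa h$, \eqref{eq:G2} follows from \eqref{eq:G1}.

If $2\kappa h\leq r\leq r_0$, then \eqref{eq:G3} follows from \eqref{eq:SW} on $B(x,r/2)$,
the bound $|G_j|_{W^{2,\infty}(B(x,r/2))}\leq Cr^{-d}$ and \eqref{eq:G2}; compare
\cite[Theorem~6.1]{SW}. If $r\leq2\kappa h$ and $x\in T\in\cT_h$, then
$\|G_j-\Gamma(h)\|_{L^2(T)}\leq Ch^{2-d/2}$ by direct calculation. An inverse estimate and
\eqref{eq:G1} give $|G_{j,h}(x)-\Gamma(h)|\leq Ch^{2-d}$. This proves \eqref{eq:G5} and the
remaining case of \eqref{eq:G3}.

Finally, let $r\geq r_0$ and $s=c_0\rho(x)$. If the constant $c_0$ is small, then $B(x,2s)$
is disjoint from $B(x_j,r_0/2)$ and meets at most one closed $(d-1)$-dimensional face of
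$\O$. If it meets one, we reflect the mesh across this face and extend $G_j$ and $G_{j,h}$
as odd functions. The extension of $G_j$ is harmonic in $B(x,2s)$. The Galerkin
orthogonality is preserved, since the even part of a test function contributes zero and its
odd part vanishes on the face. For $s\geq\kappa h$, the estimate \eqref{eq:G4} now follows
from \eqref{eq:SW}, \eqref{eq:MeanValue} and \eqref{eq:G2}. For $s<\kappa h$ and
$x\in T\in\cT_h$, nodal interpolation and an inverse estimate give
\[
 |e_j(x)|\leq Ch^{-d/2}\big(h^2|G_j|_{H^2(T)}+\|e_j\|_{L^2(T)}\big)
 \leq Ch^{2-d/2}\ell\leq Ch^2\ell\,\rho(x)^{-d/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AEK} V.~Adolfsson, L.~Escauriaza and C.~Kenig,
{\em Convex domains and unique continuation at the boundary},
Rev. Mat. Iberoamericana 11 (1995), 513--525.

\bibitem{AOS} H.~Antil, E.~Ot\'arola and A.J.~Salgado,
{\em Some applications of weighted norm inequalities to the error analysis of
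PDE-constrained optimization problems}, IMA J. Numer. Anal. 38 (2018), 852--883.

\bibitem{BMV} N.~Behringer, D.~Meidner and B.~Vexler,
{\em Finite element error estimates for optimal control problems with pointwise tracking},
Pure Appl. Funct. Anal. 4 (2019), 177--204; arXiv:1802.02918.

\bibitem{BS} S.C.~Brenner and L.-Y.~Sung,
{\em A new error analysis for a point tracking elliptic distributed optimal control problem
with pointwise control constraints}, arXiv preprint, August 2026.

\bibitem{BDE} C.~Brett, A.~Dedner and C.~Elliott,
{\em Optimal control of elliptic PDEs at points},
IMA J. Numer. Anal. 36 (2016), 1015--1050.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright,
{\em Multidimensional van der Corput and sublevel set estimates},
J. Amer. Math. Soc. 12 (1999), 981--1015.

\bibitem{Casas} E.~Casas,
{\em $L^2$ estimates for the finite element method for the Dirichlet problem with singular
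data}, Numer. Math. 47 (1985), 627--632.

\bibitem{CGY} L.~Chang, W.~Gong and N.~Yan,
{\em Numerical analysis for the approximation of optimal control problems with pointwise
observations}, Math. Methods Appl. Sci. 38 (2015), 4502--4520.

\bibitem{CFL} R.~Courant, K.~Friedrichs and H.~Lewy,
{\em \"Uber die partiellen Differenzengleichungen der mathematischen Physik},
Math. Ann. 100 (1928), 32--74.

\bibitem{vDH} N.~von Daniels and M.~Hinze,
{\em Variational discretization of a control-constrained parabolic bang-bang optimal control
problem}, arXiv:1707.01454.

\bibitem{DH} K.~Deckelnick and M.~Hinze,
{\em A note on the approximation of elliptic control problems with bang-bang controls},
Comput. Optim. Appl. 51 (2012), 931--939.

\bibitem{Grisvard} P.~Grisvard,
{\em Elliptic Problems in Nonsmooth Domains}, Pitman, Boston, 1985.

\bibitem{Hinze} M.~Hinze,
{\em A variational discretization concept in control constrained optimization: the
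linear-quadratic case}, Comput. Optim. Appl. 30 (2005), 45--61.

\bibitem{JK} D.S.~Jerison and C.E.~Kenig,
{\em Boundary behavior of harmonic functions in non-tangentially accessible domains},
Adv. Math. 46 (1982), 80--147.

\bibitem{OQS} E.~Ot\'arola, D.~Quero and M.~Sasso,
{\em Finite element error estimates for a bilinear optimal control problem with pointwise
tracking governed by a semilinear elliptic PDE}, arXiv:2609.31987.

\bibitem{SW} A.H.~Schatz and L.B.~Wahlbin,
{\em Interior maximum norm estimates for finite element methods},
Math. Comp. 31 (1977), 414--442.

\bibitem{Schneider} R.~Schneider,
{\em Convex Bodies: The Brunn--Minkowski Theory}, second edition,
Cambridge University Press, Cambridge, 2014.

\bibitem{Scott} R.~Scott,
{\em Finite element convergence for singular data}, Numer. Math. 21 (1973), 317--327.
\end{thebibliography}
\end{document}
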